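\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ht}{\widetilde H}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Mu}{\overline M}
\newcommand{\Ml}{\underline M}
\newcommand{\Cum}{\operatorname{Cum}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Free entropies relative to a semicircular family: optimal dimension-free comparison and a threshold on Wigner chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-microstates free entropy relative to a semicircular family of covariance $C>0$ can be defined along the free heat flow, following Voiculescu, or along the Ornstein-Uhlenbeck flow attached to $C$. The second choice gives the modified entropy in the HSI inequality of Diez. We compute the best dimension-free constants between the two, as functions of the condition number $\kappa$ of $C$. The modified entropy is never more than $1.2984\ldots$ times Voiculescu's, whereas the best lower constant is asymptotic to $(\log\kappa)/\kappa$. When the extreme eigenvalues of $C$ have large multiplicities, both constants are approached by vectors in the Wigner chaos of order at most three. More generally, we find the best dimension-free constant between any two coordinatewise increasing semicircular interpolations. We also obtain an HSI inequality for Voiculescu's entropy with arbitrary $C>0$ and no condition number, and hence one for the modified entropy with a universal prefactor.
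\end{abstract}

\vskip0.3cm
{\bf 2020 AMS Classification Numbers:} 46L54, 60H07, 94A17.

\section{Introduction}

De Bruijn's identity expresses the entropy of a random vector, relative to a Gaussian law, as an integral of Fisher information along an interpolation between the two. The value of the integral does not depend on the interpolation. One may use the heat flow or the Ornstein-Uhlenbeck flow of the target, or first reduce the covariance to the identity. This identity underlies the semigroup proof of the log-Sobolev inequality and of its refinement by Ledoux, Nourdin and Peccati \cite{LNP}, the {\it HSI} inequality between entropy, Stein discrepancy and Fisher information.

\bigbreak
In free probability, Voiculescu \cite{V} took the integral along the heat flow as the definition of the non-microstates entropy $\chi^*$. We write $H_C$ for the resulting entropy relative to a semicircular family of covariance $C$. Fathi and Nelson \cite{FN} proved the free HSI inequality for $H_C$ when $C$ is a multiple of the identity, and C\'ebron \cite{C} obtained the companion transport inequalities. For general $C$, no change of variables formula for $\chi^*$ being available, Diez \cite[Section 4]{D} worked with a modified entropy $\Ht_C$. This variant, which he attributes to Dabrowski, is defined along the free diffusions studied in \cite{Dab}. With $\kappa=\norm{C}\norm{C^{-1}}$, and with $\Sigma$ and $\Phi$ the relative Stein discrepancy and Fisher information, his inequality reads
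\begin{equation}\label{diez}
\Ht_C(X)\le \frac{\kappa\,\Sigma^2}{2}\log\Big(1+\frac{\norm{C}\,\Phi}{\kappa\,\Sigma^2}\Big).
\end{equation}
He also recorded a conjecture which, for these potentials, amounts to $\Ht_C=H_C$.

\bigbreak
Such identifications can no longer be taken for granted. The inequality $\chi\le\chi^*$ of Biane, Capitaine and Guionnet \cite{BCG} was recently shown by OpenAI \cite{O} to be strict for a tuple of finite microstates entropy; see also Jekel \cite{J}. We therefore ask a quantitative question: {\it how much does an estimate on one of $H_C$ and $\Ht_C$ say about the other, and what is the true role of the condition number?}

\bigbreak
The answer is given by the functions
\begin{equation}\label{psi}
\psi_r(x)=\Big(1+\frac1x\Big)\Big(1-\Big(1+\frac xr\Big)^{-r}\Big),\qquad
\Mu(\kappa)=\sup_{x>0}\psi_\kappa(x),\qquad
\Ml(\kappa)=\inf_{x>0}\psi_{1/\kappa}(x).
\end{equation}
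We prove in Theorem \ref{comparison} that every bounded self-adjoint tuple satisfies
\[
\Ml(\kappa)\,H_C(X)\le\Ht_C(X)\le\Mu(\kappa)\,H_C(X).
\]
Theorem \ref{optimal} shows that, for every $\kappa$, these are the best constants that do not depend on the number of variables. For $\kappa=2$ they are $2\sqrt2-2$ and $9/8$. The two directions behave very differently: as $\kappa\to\infty$ we have $\Ml(\kappa)\sim(\log\kappa)/\kappa$, while $\Mu(\kappa)$ only increases to $1.2984\ldots$. We also show that the modification is not needed for the HSI inequality. The bound of Fathi and Nelson holds for $H_C$ with any $C>0$, and so it holds for $\Ht_C$ up to a factor $1.3$ (Theorem \ref{hsi}).

\bigbreak
The comparison follows from a monotonicity property of the Fisher information, and most of the work lies in its optimality. To reach the exact constants we need tuples in which almost all of the relative Fisher information is carried by one block of variables, and is switched off when the noise on {\it another} block crosses a prescribed level. We construct them on the Wigner space (Theorem \ref{threshold}).

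Several ideas in this construction come from elsewhere. The use of a few variables to govern many, and the cumulant estimate of Lemma \ref{cumulant}, are those of \cite{O,J}, which are the closest earlier works; a classical form of that estimate is due to Schramm and Wein \cite{SW}. Our model is a free version of the spiked matrix-tensor model \cite{SM}. Its threshold is the Baik-Ben Arous-P\'ech\'e transition \cite{BBP,BN}, made all-or-nothing by one step of tensor power iteration as in \cite{RM}. The new technical point is a count of non-crossing pairings which keeps the cumulant series convergent all the way up to that threshold.

\section{Definitions and notations}

We work in a tracial $W^*$-probability space $(\mathcal A,\tau)$, enlarged by free products when necessary, with $\langle x,y\rangle=\tau(x^*y)$. A {\it tuple} is a finite family of bounded self-adjoint elements. A semicircular or circular family is {\it standard} if its elements are $*$-free, centered and of $L^2$-norm one. The free difference quotients are given on monomials by $\partial_jP=\sum_{P=P't_jP''}P'\otimes P''$.

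\begin{definition}[Voiculescu \cite{V}]
The $j$-th conjugate variable of an $n$-tuple $X$ is, when it exists, the element $\xi_j\in L^2(W^*(X))$ such that $\langle\xi_j,P(X)\rangle=\tau\otimes\tau(\partial_jP(X))$ for every polynomial $P$. We set $\Phi^*(X)=\sum_j\norm{\xi_j}_2^2$, or $+\infty$ if some $\xi_j$ does not exist. With $S$ a standard semicircular family free from $X$,
\[
\chi^*(X)=\frac12\int_0^\infty\Big(\frac n{1+t}-\Phi^*(X+\sqrt t\,S)\Big)dt+\frac n2\log(2\pi e).
\]
\end{definition}

For a tuple $Y$ free from $S$ and for $T\in[0,\infty)^n$, we write $Y^T=(Y_i+\sqrt{T_i}\,S_i)_{i=1}^n$. We denote by $\xi^T$ its conjugate variables and by $E_T$ the conditional expectation onto $W^*(Y^T)$. We use two facts from \cite[Section 3]{V}.
\begin{itemize}
\item[(F1)] Let $Y$ have conjugate variables $\xi$ and let $Y'$ be free from $Y$. Then $\xi_i$ is still the conjugate variable of $Y_i$ in $(Y,Y')$. If the two tuples have the same length, $Y+Y'$ has conjugate variables $E_{W^*(Y+Y')}\xi_i$.
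\item[(F2)] If $T_i>0$, then $\xi_i^T$ exists and equals $T_i^{-1/2}E_TS_i$.
\end{itemize}

Throughout, $C$ is a real symmetric positive definite $n\times n$ matrix, $\kappa=\norm C\norm{C^{-1}}$, and $S_C$ is a centered semicircular family of covariance $C$, free from $X$. We put $V_C=\frac12\sum_{i,j}C^{-1}_{i,j}t_it_j$ and $\Phi^*(X|V_C)=\norm{\xi-C^{-1}X}_2^2$.

\begin{definition}
Voiculescu's relative entropy and the modified relative entropy are
\begin{align*}
H_C(X)&=\big(\tau(V_C(X))-\chi^*(X)\big)-\big(\tau(V_C(S_C))-\chi^*(S_C)\big),\\
\Ht_C(X)&=\frac12\int_0^\infty\Phi^*(X_t|V_C)\,dt,\qquad X_t=e^{-\frac t2C^{-1}}X+\big(I_n-e^{-tC^{-1}}\big)^{\frac12}S_C.
\end{align*}
In the notation of \cite{D}, they are $\chi^*(X|V_C)-\chi^*(S_C|V_C)$ and $-\chi^*_{V_C}(X)$.
\end{definition}

\begin{definition}[Fathi, Nelson \cite{FN}]
A free Stein kernel of $X$ for $V_C$ is a matrix $B$ with entries in $L^2(W^*(X))\otimes L^2(W^*(X))$ such that, for all $i$ and all polynomials $P$,
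\[
\langle (C^{-1}X)_i,P(X)\rangle=\sum_j\langle B_{i,j},\partial_jP(X)\rangle.
\]
The squared discrepancy $\Sigma^*(X|V_C)^2$ is the infimum of $\sum_{i,j}\norm{B_{i,j}-\delta_{i,j}1\otimes1}_2^2$ over these kernels.
\end{definition}

\begin{remark}\label{diag}
If $L$ is a real invertible matrix, the chain rule shows that $LX$ has conjugate variables $(L^{-1})^{\mathsf T}\xi$. All the relative quantities above are therefore unchanged when $(X,C)$ is replaced by $(OX,OCO^{\mathsf T})$ with $O$ orthogonal, a kernel $B$ becoming $OBO^{\mathsf T}$. In the proofs we assume that $C^{-1}=\operatorname{diag}(\rho_1,\ldots,\rho_n)$, and we put $Y=C^{-1/2}X$.
\end{remark}

Finally, $I_p(f)$ denotes the multiple Wigner integral of $f\in L^2(\mathbb R_+^p)$, and $\mathcal P_d$ the space of sums of such integrals of orders at most $d$. We refer to \cite{BS} for the isometry and the product formula.

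\section{Free entropy along a semicircular interpolation}

We first write the entropies as integrals of the same functions along different curves.

\begin{definition}
The information profile of an $n$-tuple $Y$ is
\[
J_i(T)=\norm{(1+T_i)\xi_i^T-Y_i^T}_2^2,\qquad T\in(0,\infty)^n,\quad 1\le i\le n.
\]
A path is a map $\gamma=(\gamma_1,\ldots,\gamma_n)$ whose coordinates are increasing homeomorphisms of $[0,\infty)$. With $u(x)=x/(1+x)$, the entropy of $Y$ along $\gamma$ is the Stieltjes integral
\[
\Hc_\gamma(Y)=\frac12\sum_{i=1}^n\int_0^\infty J_i(\gamma(t))\;d\,u(\gamma_i(t))\ \in[0,\infty].
\]
\end{definition}

The next lemma is a coordinatewise form of the exponential decay of the Fisher information used in \cite{FN}.

\begin{lemma}\label{monotone}
If $T\le T'$ coordinatewise, then $J_i(T')\le J_i(T)$ for every $i$. This also holds for $T=0$ when $\Phi^*(Y)<\infty$.
\end{lemma}

\begin{proof}
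Realize $Y^{T'}_j$ as $Y_j^T+\sqrt{T_j'-T_j}\,S_j'$, with $S'$ a further free standard semicircular family. By (F1), $E_{T'}\xi_i^T=\xi_i^{T'}$. By (F2), $E_{T'}Y_i^T=Y_i^{T'}-(T_i'-T_i)\xi_i^{T'}$. Hence
\[
E_{T'}\big((1+T_i)\xi_i^T-Y_i^T\big)=(1+T_i')\xi_i^{T'}-Y_i^{T'},
\]
and $E_{T'}$ is a contraction of $L^2$.
\end{proof}

\begin{lemma}\label{paths}
With the notation of Remark \ref{diag}, the quantities $\Ht_C(X)$, $H_C(X)$ and $H_{I_n}(C^{-1/2}X)$ are equal to $\Hc_\gamma(Y)$ for, respectively,
\[
\gamma_i(t)=e^{\rho_it}-1,\qquad \gamma_i(t)=\rho_it,\qquad \gamma_i(t)=t.
\]
\end{lemma}

\begin{proof}
Put $T=\gamma(t)$. For the first path, $X_t$ has the law of $\big((\rho_i(1+T_i))^{-1/2}Y_i^T\big)_i$. The $i$-th term of $\Phi^*(X_t|V_C)$ is thus $\rho_iJ_i(T)/(1+T_i)$, and $\rho_i/(1+T_i)=\frac d{dt}u(\gamma_i(t))$.

For the second path, $X_i+\sqrt t\,S_i=\rho_i^{-1/2}Y_i^T$, so that $\Phi^*(X+\sqrt t\,S)=\sum_i\rho_i\norm{\xi_i^T}_2^2$. Since $\langle\xi_i^T,Y_i^T\rangle=1$,
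\[
\frac{J_i(T)}{(1+T_i)^2}=\norm{\xi_i^T}_2^2-\frac1{1+T_i}+\frac{\tau(Y_i^2)-1}{(1+T_i)^2}.
\]
We multiply by $\rho_i/2$, sum and integrate:
\[
\Hc_\gamma(Y)=\frac12\int_0^\infty\Big(\Phi^*(X+\sqrt t\,S)-\sum_i\frac{\rho_i}{1+\rho_it}\Big)dt+\tau(V_C(X))-\frac n2.
\]
The sum inside the integral is $\Phi^*(S_C+\sqrt t\,S)$, and $\tau(V_C(S_C))=n/2$, so the right side is $H_C(X)$. The third path is the case $C=I_n$ of the second.
\end{proof}

For a path $\gamma$ and $s>0$, put $\gamma_{i,j}(s)=u\big(\gamma_i(\gamma_j^{-1}(s))\big)$. This number measures the progress of coordinate $i$ at the moment when coordinate $j$ has received noise of variance $s$. For two paths, let
\[
K(\gamma,\beta)=\max_{i,j}\ \sup_{s>0}\ \frac{\gamma_{i,j}(s)}{\beta_{i,j}(s)}.
\]
Taking $i=j$ shows that $K(\gamma,\beta)\ge1$.

\begin{proposition}\label{general}
If $K=K(\gamma,\beta)$ is finite, then $\Hc_\gamma(Y)\le K\,\Hc_\beta(Y)$ for every tuple $Y$.
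\end{proposition}

\begin{proof}
Fix $i$. For $v\in(0,1)$, let $\gamma[v]$ and $\beta[v]$ be the points $T$ of the two paths at which $u(T_i)=v$. If $s$ is the $j$-th coordinate of $\gamma[v]$, then $v=\gamma_{i,j}(s)\le K\beta_{i,j}(s)$. So $\beta$ reaches $u(T_i)=v/K$ no later than it reaches $T_j=s$. As $j$ is arbitrary, $\beta[v/K]\le\gamma[v]$ coordinatewise. Lemma \ref{monotone} gives
\[
\int_0^1J_i(\gamma[v])\,dv\le\int_0^1J_i(\beta[v/K])\,dv\le K\int_0^1J_i(\beta[v])\,dv,
\]
and we sum over $i$.
\end{proof}

\begin{theorem}\label{comparison}
For every $C>0$ and every tuple $X$, with the constants of \eqref{psi},
\begin{equation}\label{main}
\Ml(\kappa)\,H_C(X)\le\Ht_C(X)\le\Mu(\kappa)\,H_C(X).
\end{equation}
Moreover, for $H=H_C(X)$ and for $H=\Ht_C(X)$,
\begin{equation}\label{white}
\kappa^{-1}H_{I_n}(C^{-1/2}X)\le H\le\kappa\,H_{I_n}(C^{-1/2}X).
\end{equation}
\end{theorem}

\begin{proof}
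Let $r=\rho_i/\rho_j\in[\kappa^{-1},\kappa]$. For the three paths of Lemma \ref{paths}, $\gamma_{i,j}(s)$ equals respectively
\begin{equation}\label{three}
1-(1+s)^{-r},\qquad \frac{rs}{1+rs},\qquad \frac s{1+s}.
\end{equation}
The ratio of the first to the second is $\psi_r(rs)$. Since $(1+x/r)^r$ increases with $r$, so does $\psi_r(x)$, and this ratio lies between $\Ml(\kappa)$ and $\Mu(\kappa)$. The ratios of the first and of the second to the third are $(1-w^r)/(1-w)$, where $w=(1+s)^{-1}$, and $r(1+s)/(1+rs)$. Both lie between $1$ and $r$. All the bounds now follow from Proposition \ref{general}.
\end{proof}

\begin{remark}\label{constants}
We have $\psi_1=1$, so $\Ml(1)=\Mu(1)=1$. As $\kappa\to\infty$, $\Mu(\kappa)$ increases to
\[
\max_{x>0}\,(1+1/x)(1-e^{-x})=1.2984\ldots,
\]
the maximum being attained at the positive root $x=1.7932\ldots$ of $e^x=1+x+x^2$.

For the lower constant, the function $\phi(x)=1-(1+\kappa x)^{-1/\kappa}$ is concave, increasing and zero at $0$. Hence $\phi(x)\ge\min(1,x)\phi(1)$ and $\Ml(\kappa)\ge\phi(1)$. Testing $x=\log\kappa$, we obtain for $\kappa>1$
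\[
1-(1+\kappa)^{-1/\kappa}\le\Ml(\kappa)\le\Big(1+\frac1{\log\kappa}\Big)\frac{\log(1+\kappa\log\kappa)}{\kappa},
\]
so that $\Ml(\kappa)\sim(\log\kappa)/\kappa$.
\end{remark}

\section{An HSI inequality without condition number}

\begin{theorem}\label{hsi}
Let $C>0$ and let $X$ be a tuple for which $\Phi=\Phi^*(X|V_C)$ and $\Sigma=\Sigma^*(X|V_C)$ are finite. Then
\[
H_C(X)\le\frac{\Sigma^2}2\log\Big(1+\frac{\norm C\,\Phi}{\Sigma^2}\Big),\qquad
\Ht_C(X)\le\Mu(\kappa)\,\frac{\Sigma^2}2\log\Big(1+\frac{\norm C\,\Phi}{\Sigma^2}\Big),
\]
where $\Mu(\kappa)<1.3$ and the right sides are read as $0$ if $\Sigma=0$.
\end{theorem}

When $\kappa\to\infty$ with $\Sigma$ and $\norm C\Phi$ fixed, the bound \eqref{diez} degenerates to the log-Sobolev bound $\norm C\Phi/2$, whereas Theorem \ref{hsi} keeps its logarithmic gain. For the proof we need the regularization estimate of \cite{FN,C}, with a separate noise level for each variable.

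\begin{lemma}\label{stein}
If $A$ is a free Stein kernel of $Y$ for $V_{I_n}$, then
$J_i(T)\le\sum_jT_j^{-1}\norm{A_{i,j}-\delta_{i,j}1\otimes1}_2^2$.
\end{lemma}

\begin{proof}
The identity $\langle Y_i,Q\rangle=\sum_j\langle A_{i,j},\partial_{Y_j}Q\rangle$ extends to polynomials $Q$ in $(Y,S)$. Indeed, it suffices to consider an alternating product of centered polynomials in $Y$ and in $S$ with at least one factor in $S$. The left side is then zero by freeness. In each term of $\partial_{Y_j}Q$, one of the two legs is orthogonal to $W^*(Y)$, so the right side is zero too.

Put $(a\otimes b)\sharp S_j=aS_jb$ for $a,b\in W^*(Y)$. By freeness, the map $(D_j)_j\mapsto\sum_jD_j\sharp S_j$ extends to an $L^2$-isometry. Semicircular integration by parts gives $\langle D\sharp S_j,Q\rangle=\langle D,\partial_{S_j}Q\rangle$. For $Q=P(Y^T)$ we have $\partial_{S_j}Q=\sqrt{T_j}\,\partial_{Y_j}Q$, and therefore
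\[
E_TY_i=E_T\sum_jT_j^{-1/2}A_{i,j}\sharp S_j.
\]
By (F2),
\[
(1+T_i)\xi_i^T-Y_i^T=\xi_i^T-E_TY_i=E_T\sum_jT_j^{-1/2}(\delta_{i,j}1\otimes1-A_{i,j})\sharp S_j,
\]
which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hsi}]
Let $B$ be a Stein kernel of $X$ for $V_C$, and put $\sigma_i^2=\sum_j\norm{B_{i,j}-\delta_{i,j}1\otimes1}_2^2$ and $\sigma^2=\sum_i\sigma_i^2$. By the chain rule, $A_{i,j}=\sqrt{\rho_j/\rho_i}\,B_{i,j}$ is a Stein kernel of $Y$ for $V_{I_n}$. On the path $T_j=\rho_jt$ the weights cancel, and Lemma \ref{stein} becomes $J_i(T)\le\sigma_i^2/T_i$. Also $J_i(T)\le J_i(0)$, and
\[
\sum_iJ_i(0)=\sum_i\rho_i^{-1}\norm{\xi_i-\rho_iX_i}_2^2\le\norm C\,\Phi,
\]
where $\xi$ is the conjugate system of $X$. We use the variable $v=u(T_i)$ in the $i$-th integral of Lemma \ref{paths}:
\begin{align*}
2H_C(X)&\le\sum_i\int_0^1\min\Big(J_i(0),\ \sigma_i^2\,\frac{1-v}v\Big)dv\\
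&\le\int_0^1\min\Big(\norm C\Phi,\ \sigma^2\,\frac{1-v}v\Big)dv=\sigma^2\log\Big(1+\frac{\norm C\Phi}{\sigma^2}\Big).
\end{align*}
Taking the infimum over $B$ proves the first inequality. The second follows from \eqref{main}.
\end{proof}

\section{A threshold for the Fisher information on Wigner chaos}

Let $e_1,e_2,\ldots$ be orthonormal in $L^2_{\mathbb R}(\mathbb R_+)$. For $1\le a\le m$, put $f_a=(e_{2a-1}+\mathrm ie_{2a})/\sqrt2$ and $c_a=I_1(f_a)$. The $c_a$ form a standard circular family. By the product formula,
\[
c_ac_b^*-\delta_{a,b}=I_2(f_a\otimes\bar f_b),\qquad c_ac_bc_l=I_3(f_a\otimes f_b\otimes f_l).
\]
Hence the {\it letters}
\begin{equation}\label{letters}
c_a,\quad c_a^*,\quad c_ac_b^*-\delta_{a,b},\quad c_ac_bc_l,\quad c_a^*c_b^*c_l^*\qquad(1\le a,b,l\le m)
\end{equation}
form an orthonormal family of centered elements which is stable under the adjoint. We replace each pair $\{w,w^*\}$ with $w\ne w^*$ by $(w+w^*)/\sqrt2$ and $(w-w^*)/(\mathrm i\sqrt2)$. This gives a self-adjoint orthonormal family $(w_i)$. Let $\mathsf L$ be the set of the $2m+m^2$ indices of degree one or two, and $\mathsf Q$ the set of the $2m^3$ indices of degree three.

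\begin{definition}\label{model}
Fix $s>0$. Let $\theta_i$ be equal to
\[
m^{-3/4},\qquad (1+s)\,m^{-1},\qquad m^{-7/4},
\]
according as $w_i$ has degree one, two or three, and take $m$ so large that all $\theta_i\le1/2$. With $(S_i)$ a standard semicircular family in the first chaos, free from the $c_a$, we define the tuple $Y^{(m)}$ by
\[
Y^{(m)}_i=\sqrt{\theta_i}\,w_i+\sqrt{1-\theta_i}\,S_i,\qquad i\in\mathsf L\cup\mathsf Q.
\]
\end{definition}

This tuple is centered, has identity covariance and lies in $\mathcal P_3$. It has finite Fisher information by (F2).

\begin{theorem}\label{threshold}
The profile of $Y^{(m)}$ satisfies $J_i(T)\le4\theta_i$ for all $i$ and $T$. If $T$ takes a fixed value $T_{\mathsf L}>0$ on $\mathsf L$ and a fixed value $T_{\mathsf Q}>0$ on $\mathsf Q$, then
\[
\lim_{m\to\infty}\frac1{2m^{5/4}}\sum_{i\in\mathsf Q}J_i(T)=
\begin{cases}1&\text{if }T_{\mathsf L}<s,\\[2pt] 0&\text{if }T_{\mathsf L}>s.\end{cases}
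\]
\end{theorem}

The proof rests on three lemmas about an estimation problem. We consider
\begin{equation}\label{channel}
Z_i=\sqrt{\eta_{\deg w_i}}\;w_i+S_i,\qquad \eta_1\asymp m^{-3/4},\quad m\eta_2\to\lambda,\quad\eta_3\asymp m^{-7/4},
\end{equation}
where $\asymp$ means equality up to factors bounded above and below as $m\to\infty$. Let $E$ be the conditional expectation onto $W^*(Z)$. We will show that the cubic letters are on average almost orthogonal to $W^*(Z)$ if $\lambda<1$, and almost contained in it if $\lambda>1$.

The first lemma is the estimate behind \cite[Proposition 3.2]{O} and \cite[Section 3]{J}. We prove it in the form needed here, writing $\Cum$ for the free cumulants.

\begin{lemma}\label{cumulant}
Let $V$ be a tuple, $x\in\mathcal A$, and $S$ a standard semicircular family free from $W^*(x,V)$. Then
\[
\norm{E_{W^*(V+S)}x}_2^2\le\sum_{r\ge0}\ \sum_{i_1,\ldots,i_r}|\Cum(x,V_{i_1},\ldots,V_{i_r})|^2.
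\]
\end{lemma}

\begin{proof}
We evaluate all polynomials at $V+S$. For a word $\mathbf i=i_1\ldots i_r$, define a linear functional on monomials by
\[
L_{\mathbf i}(P)=\sum_{P=P_0t_{i_1}P_1\cdots t_{i_r}P_r}\tau(P_0)\cdots\tau(P_r).
\]
In the moment-cumulant formula, sort the partitions according to the block of $x$. Since mixed cumulants with $S$ vanish, we get the finite sum
\begin{equation}\label{expand}
\tau(xP)=\sum_{\mathbf i}\Cum(x,V_{i_1},\ldots,V_{i_r})\,L_{\mathbf i}(P).
\end{equation}
Let $U_{\mathbf i}$ be the Wick product of $S_{i_1},\ldots,S_{i_r}$, and let $\mathbf i^-=i_1\ldots i_{r-1}$. The $U_{\mathbf i}$ are orthonormal and satisfy
\[
U_{\mathbf ij}^*=S_jU_{\mathbf i}^*-\delta_{i_r,j}U_{\mathbf i^-}^*,\qquad(\tau\otimes\mathrm{id})(\partial_{S_j}U_{\mathbf i}^*)=\delta_{i_r,j}U_{\mathbf i^-}^*,
\]
where the terms with $\delta$ are absent if $r=0$. Integration by parts in $S_j$ gives
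$\tau(U_{\mathbf ij}^*P)=\sum_{P=P't_jP''}\tau(U_{\mathbf i}^*P')\tau(P'')$.
By induction, $\tau(U_{\mathbf i}^*P)=L_{\mathbf i}(P)$, so $\sum_{\mathbf i}|L_{\mathbf i}(P)|^2\le\norm P_2^2$ by Bessel's inequality. We conclude by applying the Cauchy-Schwarz inequality to \eqref{expand}.
\end{proof}

\begin{lemma}\label{below}
In \eqref{channel}, if $\lambda<1$, then $\sum_{i\in\mathsf Q}\norm{Ew_i}_2^2=O(m^{3/2})$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{cumulant} to each $w_i$, $i\in\mathsf Q$, and sum. The terms with $r=0$ vanish. In each degree, the passage from $(w_i)$ to the letters \eqref{letters} is unitary. By multilinearity, the sum of the squared cumulants may therefore be computed with these letters. The constants $\delta_{a,b}$ do not affect cumulants of order at least two.

A letter has one of the five {\it shapes} $c$, $c^*$, $cc^*$, $ccc$, $c^*c^*c^*$, and we call its factors {\it legs}. Let $\mathbf t=(t_0,\ldots,t_r)$ be a sequence of shapes of degrees $d_0=3,d_1,\ldots,d_r$, and let $D=\sum_p d_p$. We use the formula for cumulants with products as entries \cite[Theorem 11.12]{NS}. It says that the cumulant of letters with these shapes, as a function of the $D$ indices of the legs, equals $\sum_{\pi\in\Pi(\mathbf t)}\delta_\pi$. Here $\Pi(\mathbf t)$ is the set of non-crossing pairings of the legs which match each $c$ with a $c^*$ and connect all the letters, and $\delta_\pi$ is the indicator that paired legs have equal indices. Each $\delta_\pi$ has squared $\ell^2$-norm $m^{D/2}$. Consequently
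\begin{equation}\label{series}
\sum_{i\in\mathsf Q}\norm{Ew_i}_2^2\le m^{3/2}\sum_{\mathbf t}|\Pi(\mathbf t)|^2\prod_{p=1}^r\eta_{d_p}m^{d_p/2}.
\end{equation}

Suppose that $\mathbf t$ has $j$ quadratic shapes and $k\ge1$ shapes of odd degree, counting $t_0$. There are at most $4^k\binom{j+k}k$ such sequences. We claim that
\begin{equation}\label{count}
|\Pi(\mathbf t)|\le64^k\binom{2j+3k}{3k}.
\end{equation}
Place the legs on a circle, and consider a pair of $\pi\in\Pi(\mathbf t)$ whose two legs belong to quadratic letters. Its leg $\ell$ of type $c$ begins a letter, and its leg $\ell'$ of type $c^*$ ends a letter. The arc running forward from $\ell$ to $\ell'$, endpoints included, is thus a union of letters. It is also a union of pairs, because $\pi$ is non-crossing. Since $\pi$ connects all the letters, this arc is the whole circle, which means that $\ell'$ immediately precedes $\ell$.

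It follows that $\pi$ is determined by those of its pairs which meet a letter of odd degree. These pairs use at most $3k$ of the $2j$ legs of quadratic letters, and there are at most $\binom{2j+3k}{3k}$ such sets of legs. Once the set is chosen, the pairs form a non-crossing pairing of at most $6k$ given points, for which there are at most $4^{3k}$ possibilities. This proves \eqref{count}.

Choose $\lambda'$ and $x\in(0,1)$ with $\lambda<\lambda'<x^5$. For large $m$, a quadratic shape contributes at most $\lambda'$ to the product in \eqref{series}. Each of the $k-1$ shapes of odd degree other than $t_0$ contributes at most
\[
\varepsilon=\max(\eta_1m^{1/2},\eta_3m^{3/2})=O(m^{-1/4}).
\]
Using $\binom{p+q}q\le x^{-p}(1-x)^{-q}$, we bound the sum over $\mathbf t$ by
\[
\sum_{j\ge0}\Big(\frac{\lambda'}{x^5}\Big)^j\ \sum_{k\ge1}\Big(\frac{4\cdot64^2}{(1-x)^7}\Big)^k\varepsilon^{k-1},
\]
which remains bounded as $m\to\infty$.
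\end{proof}

\begin{lemma}\label{above}
In \eqref{channel}, if $\lambda>1$, then $\max_{i\in\mathsf Q}\norm{w_i-Ew_i}_2\to0$.
\end{lemma}

\begin{proof}
For a column $y\in M_{m,1}(\mathcal A)$, write $\norm y^2=\norm{y^*y}$ and $\norm y_2^2=\tau(y^*y)$. Let $x$ be the column with entries $x_a=c_a/\sqrt m$. Since $\norm{c_a}=2$, we have $\norm x\le2$ and $\norm{\sum_ax_ax_a^*}\le4$. Recombining real and imaginary parts, and adding constants, we see that $W^*(Z)$ contains the entries of
\[
v=\sqrt{m\eta_1}\,x+h,\qquad W=\sqrt{m\eta_2}\,xx^*+G,\qquad R_{abl}=m\sqrt{\eta_3}\,x_ax_bc_l+h_{abl}.
\]
Here the $h_a$ and $h_{abl}$ are standard circular. The self-adjoint matrix $\sqrt m\,G$ has standard semicircular entries on the diagonal and standard circular entries above it. All these variables are $*$-free from one another and from $\mathcal B=W^*(c_1,\ldots,c_m)$.

Let $\tau_m=\frac1m\Tr\otimes\tau$. The matrix $G$ is an $M_m(\mathcal B)$-valued semicircular element with covariance $\tau_m(\cdot)1$. It is therefore a standard semicircular element of $(M_m(\mathcal A),\tau_m)$, free from $M_m(\mathcal B)$.

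\paragraph{Step 1: the spectrum of $W$ seen from $x$.}
Let $g$ be the Cauchy transform of the semicircle law. Fix $z\notin\mathbb R$ and put
\[
A_0=x^*(z-G)^{-1}x,\qquad A=x^*(z-W)^{-1}x,\qquad N=(z-G)^{-1}-g(z).
\]
As $N$ is centered and free from $xx^*$,
\[
\norm{x^*Nx}_2^2=m\,\tau_m(xx^*N^*xx^*N)=m\,\tau_m(xx^*)^2\,\tau_m(N^*N)=O(1/m).
\]
Also $\norm{x^*x-1}_2^2=1/m$, so $\norm{A_0-g(z)}_2\to0$. The resolvent identity reads $A=A_0+\sqrt{m\eta_2}\,A_0A$, and $\norm A\le4/|\operatorname{Im}z|$. Hence
\[
\Big\lVert A-\frac{g(z)}{1-\sqrt\lambda\,g(z)}\Big\rVert_2\longrightarrow0.
\]
The limit is the Cauchy transform of a probability measure $\nu$, namely the spectral measure of a rank one perturbation of the semicircular operator. Since $\lambda>1$, we have $g(z_0)=1/\sqrt\lambda$ at $z_0=\sqrt\lambda+1/\sqrt\lambda>2$, so $\nu$ has an atom at $z_0$.

Fix a continuous function $f:\mathbb R\to[0,1]$ with compact support in $(2,\infty)$ and $f(z_0)=1$. The functions $(z-\cdot)^{-1}$ span a dense subspace of $C_0(\mathbb R)$, and so
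\begin{equation}\label{overlap}
\norm{x^*f(W)x-\alpha}_2\to0,\qquad\alpha=\int f\,d\nu>0.
\end{equation}

\paragraph{Step 2: an observable column correlated with $x$.}
On the kernel of $x^*$, the quadratic form of $W$ is that of $G$, and $G\le2$. So the projection $1_{(2,\infty)}(W)$ has zero intersection with this kernel. It is therefore subequivalent to the range projection of $x$, whose trace for $\Tr\otimes\tau$ is at most one. Since $h$ is free from the entries of $W$,
\[
\norm{f(W)h}_2^2=(\Tr\otimes\tau)(f(W)^2)\le1.
\]
Let $\mathcal N_0$ be the von Neumann algebra generated by the entries of $v$ and $W$. The column $(m\eta_1)^{-1/2}f(W)v$ has its entries in $\mathcal N_0$, and its $L^2$-distance to $f(W)x$ is at most $(m\eta_1)^{-1/2}$, which tends to $0$. Let $y$ be the entrywise conditional expectation of $f(W)x$ onto $\mathcal N_0$. Then $\norm y\le2$ and $\norm{y-f(W)x}_2\to0$. By \eqref{overlap}, the element $\omega=y^*x$ satisfies $\norm{\omega-\alpha}_2\to0$.

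\paragraph{Step 3: amplification.}
For each $l$, the algebra $W^*(Z)$ contains
\[
\frac1{m\sqrt{\eta_3}}\sum_{a,b}y_b^*y_a^*R_{abl}
=\Big(\sum_by_b^*\,\omega\,x_b\Big)c_l+\frac1{m\sqrt{\eta_3}}\sum_{a,b}y_b^*y_a^*h_{abl}.
\]
The $h_{abl}$ are free from $\mathcal N_0$. So the last term has squared $L^2$-norm
\[
\frac1{m^2\eta_3}\sum_{a,b}\norm{y_ay_b}_2^2\le\frac{16}{m^2\eta_3}=O(m^{-1/4}).
\]
For the first term,
\[
\Big\lVert\sum_by_b^*\omega x_b-\alpha\omega\Big\rVert_2\le\norm y\Big(\sum_b\norm{(\omega-\alpha)x_b}_2^2\Big)^{1/2}\le4\norm{\omega-\alpha}_2,
\]
so the coefficient of $c_l$ tends to $\alpha^2>0$ in $L^2$. It follows that $\epsilon_m=\max_l\norm{c_l-Ec_l}_2\to0$. Finally $\norm{Ec_l}\le2$, so that
\[
\norm{c_ac_bc_l-(Ec_a)(Ec_b)(Ec_l)}_2\le12\,\epsilon_m.
\]
Taking real and imaginary parts proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
Write $Y=Y^{(m)}$ and $\sigma_i=1-\theta_i+T_i$. Merging the two semicircular terms, we may assume that $Y_i^T=\sqrt{\theta_i}\,w_i+\sqrt{\sigma_i}\,S_i$. By (F2), $\xi_i^T=(Y_i^T-\sqrt{\theta_i}\,E_Tw_i)/\sigma_i$, and so
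\[
(1+T_i)\xi_i^T-Y_i^T=\frac{\sqrt{\theta_i}\,(1+T_i)}{\sigma_i}\Big(\frac{\sqrt{\theta_i}}{1+T_i}Y_i^T-E_Tw_i\Big).
\]
Since $\norm{Y_i^T}_2^2=1+T_i$ and $\langle Y_i^T,w_i\rangle=\sqrt{\theta_i}$, we obtain
\begin{equation}\label{profile}
J_i(T)=\theta_i\Big(1+\frac{\theta_i}{\sigma_i}\Big)^2\Big(\norm{E_Tw_i}_2^2-\frac{\theta_i}{1+T_i}\Big)\le4\theta_i.
\end{equation}
For $T$ as in the statement, the variables $Y_i^T/\sqrt{\sigma_i}$ have the form \eqref{channel}, with $\eta_{\deg w_i}=\theta_i/\sigma_i$ and
\[
\lambda=\frac{1+s}{1+T_{\mathsf L}}.
\]
By Lemmas \ref{below} and \ref{above}, the average of $\norm{E_Tw_i}_2^2$ over the $2m^3$ indices of $\mathsf Q$ tends to $0$ if $T_{\mathsf L}>s$, and to $1$ if $T_{\mathsf L}<s$. As $\sum_{i\in\mathsf Q}\theta_i=2m^{5/4}$, the conclusion follows from \eqref{profile}.
\end{proof}

\section{Optimality of the constants}

For a path $\gamma$, let $\gamma^{(N)}$ be the path obtained by repeating each coordinate $N$ times. Clearly $K(\gamma^{(N)},\beta^{(N)})=K(\gamma,\beta)$.

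\begin{theorem}\label{optimal}\leavevmode
\begin{enumerate}
\item For any two paths $\gamma,\beta$ of the same dimension,
\[
\lim_{N\to\infty}\ \sup_Y\ \frac{\Hc_{\gamma^{(N)}}(Y)}{\Hc_{\beta^{(N)}}(Y)}=K(\gamma,\beta)\in[1,\infty],
\]
where the supremum is over the tuples for which the denominator is finite and non-zero.
\item For every $\kappa>1$ and $\varepsilon>0$, there is $n_0=n_0(\kappa,\varepsilon)$ with the following property. Suppose that $C$ has condition number $\kappa$, and that its smallest and largest eigenvalues both have multiplicity at least $n_0$. Then, for each inequality in \eqref{main} and \eqref{white}, there is a centered tuple in $\mathcal P_3$, of covariance $C$ and finite free Fisher information, for which the two entropies are finite and non-zero and their ratio is within $\varepsilon$ of the stated constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a path $\gamma$, two indices $i,j$ and $s>0$. Take the tuple $Y^{(m)}$ of Definition \ref{model}. Let its coordinates in $\mathsf Q$ follow $\gamma_i$ and those in $\mathsf L$ follow $\gamma_j$, and call $h_m(\gamma)$ its entropy along this path.

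The coordinates in $\mathsf L$ contribute at most $2\sum_{l\in\mathsf L}\theta_l=O(m)$ to $h_m(\gamma)$. For those in $\mathsf Q$, Theorem \ref{threshold} shows that $(2m^{5/4})^{-1}\sum_{l\in\mathsf Q}J_l$ is bounded by $4$ along the path, and converges to the indicator of $\{\gamma_j(t)<s\}$ for all $t>0$ but one. The measure $d\,u(\gamma_i(t))$ is a probability measure without atoms. By dominated convergence,
\begin{equation}\label{limit}
\lim_{m\to\infty}m^{-5/4}h_m(\gamma)=\int_0^{\gamma_j^{-1}(s)}d\,u(\gamma_i(t))=\gamma_{i,j}(s)>0.
\end{equation}

We may append to $Y^{(m)}$ any number of further free standard semicircular variables from the first chaos. By (F1), they have zero profile and leave the other $J_l$ unchanged. They do not change $h_m(\gamma)$, whichever coordinates of $\gamma$ they follow.

For the first statement, apply \eqref{limit} to $\gamma$ and to $\beta$. The tuple $Y^{(m)}$ fits into the blocks $i$ and $j$ as soon as $N\ge2m+m^2+2m^3$. So the lower limit of the supremum is at least $\gamma_{i,j}(s)/\beta_{i,j}(s)$ for all $i,j,s$. Proposition \ref{general} gives the reverse inequality.

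For the second statement, use the three paths of Lemma \ref{paths}, choose $i,j$ with $r=\rho_i/\rho_j$ equal to $\kappa$ or to $\kappa^{-1}$, and set $X=C^{1/2}Y$, where $Y$ is the completed tuple. The three limits \eqref{limit} are then the numbers \eqref{three}. The ratio of the first two is $\psi_r(rs)$, which comes arbitrarily close to $\Mu(\kappa)$ when $r=\kappa$, and to $\Ml(\kappa)$ when $r=\kappa^{-1}$. The ratio of either of them to the third tends to $r$ as $s\to0$. Since $h_m(\gamma)$ is invariant under changes of time, it depends on $C$ only through $r$. Thus $s$, $m$ and $n_0$ can be chosen in terms of $\kappa$ and $\varepsilon$ alone.
\end{proof}

\section{Open problems}

\begin{enumerate}
\item Theorem \ref{optimal} needs many variables. What are the best constants in \eqref{main} for fixed $n$, and in particular for $n=2$?
\item Is the factor $\Mu(\kappa)$ necessary in the second inequality of Theorem \ref{hsi}? Our examples show that it is necessary in \eqref{main}, but we have not computed their Stein discrepancy.
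\item The modified entropy is defined in \cite{D} for general convex potentials. Is it still bounded by a universal multiple of Voiculescu's relative entropy? The diffusion is then no longer a rescaled free convolution, and Lemma \ref{monotone} does not compare it with the heat flow.
\end{enumerate}

\end{document}
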